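# The exact cost of hidden attributes in consistent learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** Partial observability; Masking process; Representation-independent hardness; Boosting; List decoding

## Abstract

Michael showed that PAC learnable classes of monotone formulas remain learnable when attributes are hidden arbitrarily, with success measured by consistency with the observations. We determine how much of this guarantee survives without monotonicity. Allowing arbitrary circuits as hypotheses, every PAC learnable class is learnable under arbitrary masking to every constant error above $1/3$. We construct a properly PAC learnable class for which no constant below $1/3$ is attainable, unless all polynomial-size circuits are PAC learnable. This holds even if only one fixed attribute is ever hidden. We also prove that the hardness assumption is necessary for this result.

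More generally, suppose that a class is learnable whenever fewer than $k$ attributes are hidden. Under the same assumption, the threshold for what this guarantees under arbitrary masking is exactly a constant $\tau_k$, defined by the problem of meeting most $k$-dimensional subcubes of a hypercube with few points. We show that $\tau_1=1/3$, that $0.2265<\tau_2<0.2273$, and that $\Omega(2^{-k}\log k)\le\tau_k\le k2^{-k}$. Under the assumption, it follows that the number of hidden attributes gives a strict hierarchy, and that no constant error is small enough to be boosted in general.

## 1. Introduction

An agent that can learn from complete examples has a simple way of treating incomplete ones: it can discard them. If a fraction $p$ of its observations is incomplete, this adds at most $p$ to its error. One would hope for a general method that makes better use of the discarded data, particularly when each observation lacks only one bit.

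Michael [19] gave such a method for monotone formulas in his model of *autodidactic learning*, and showed that some other classes lose their proper learnability. He asked whether a PAC learnable class can be shown non-learnable regardless of how hypotheses are represented; see also [20]. We settle the quantitative form of this question. Our only hardness assumption is that polynomial-size circuits are not PAC learnable, which holds if one-way functions exist [11,14].

Section 2 recalls the model and defines a function $\tau_k(p)$ through an extremal problem on the hypercube. For $k=1$ it equals $\min\{p,1/3\}$. Section 3 discusses earlier work and the origins of our techniques.

Section 4 contains the positive results. Consider any class that is learnable when fewer than $k$ attributes are hidden, and suppose that at most a fraction $p$ of the observations hide $k$ or more. We show that circuit hypotheses attain every constant error above $\tau_k(p)$. We then construct a code of exponential length that can be list-decoded in polynomial time given, at polynomially many positions, one symbol that does *not* occur there. From it we build a class $\mathcal C_k$ that is properly learnable when fewer than $k$ attributes are hidden.

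Section 5 proves that, under our assumption, no constant error below $\tau_k(p)$ is attainable for $\mathcal C_k$. Thus the positive result is optimal for every $k$ and $p$. In particular, when at most a third of the observations are incomplete, no general efficient method improves by a constant on discarding them. The classes $\mathcal C_k$ are built for this purpose: they limit general theorems, and particular classes may behave better.

Section 6 considers restricted sensors. It shows that the constant $1/3$ is optimal *if and only if* circuits are not PAC learnable. Section 7 lists open problems.

## 2. Consistent learnability and its error thresholds

### 2.1. Learning from partial observations

We use the model of [19] in geometric notation. The $n$ non-target attributes are called *features*. An example for a concept $c$ is a pair $(x,c(x))$ with $x\in\{0,1\}^n$. An *observation* of it is a pair $(Q,b)$, where $Q$ is a subcube containing $x$ and $b\in\{c(x),*\}$. The free coordinates of $Q$ are the hidden features. The observation is *labelled* if $b\ne *$.

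A *source* for $c$ is a joint distribution of an example and an observation of it. The learner sees only independent draws of the observation. Specifying a source is the same as specifying a distribution and a masking process as in [19]: take the marginal of the example and the conditional distribution of the observation.

**Definition 2.1 (Error).** A hypothesis $h$ *conflicts* with $(Q,b)$ if $b\neq *$ and $h(x)\ne b$ for every $x\in Q$. Its *error* on a source is the probability of a conflict.

Error at most $\varepsilon$ is called $(1-\varepsilon)$-consistency in [19]. Concepts and hypotheses are Boolean circuits, which covers all representations that can be evaluated in polynomial time on complete examples. As in [19], efficient evaluation on partial observations is not required. Learners are given a bound $S$ on the size of the target.

**Definition 2.2 (Learnability and tolerance).** A class is *learnable to error $\theta$* from a family of sources if some algorithm, on every source in the family for a concept in the class, returns with probability $1-\delta$ a hypothesis of error at most $\theta$, in time polynomial in $n$, $S$ and $1/\delta$. The class is *consistently learnable* from the family if one algorithm does so for every input $\theta>0$, in time also polynomial in $1/\theta$.

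A class is *$j$-tolerant* if it is consistently learnable from the sources that hide at most $j$ features and never hide the target.

A class is $0$-tolerant exactly when it is PAC learnable. We will use the following consequence of Hoeffding's inequality and a union bound, and refer to it as *uniform convergence*. For a fixed family of $2^B$ hypotheses and a sample of $O((B+\log(1/\delta))/\varepsilon^2)$ observations, all empirical errors are within $\varepsilon$ of the true errors with probability $1-\delta$.

### 2.2. Meeting subcubes with few points

For $d\ge k$ and $R\subseteq\{0,1\}^d$, let $\operatorname{dens}(R)=|R|/2^d$. Let $\operatorname{miss}_k(R)$ be the fraction of $k$-dimensional subcubes that are disjoint from $R$.

**Definition 2.3 (Threshold function).** For $k\ge1$ and $p,q\in[0,1]$, let

$$V_{k,d}(q)=\min_{R\subseteq\{0,1\}^d}\big[q\operatorname{miss}_k(R)+(1-q)\operatorname{dens}(R)\big],$$

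$$\tau_k(p)=\sup_{d\ge k}\ \max_{0\le q\le p}V_{k,d}(q),\qquad \tau_k=\tau_k(1).$$

**Theorem 2.1 (Values of the threshold).**

(i) $\tau_1(p)=\min\{p,1/3\}$.

(ii) $\tau_k(p)\le p$, with equality if and only if $p\le 1/(2^k+1)$.

(iii) $2^{-k-4}\log_2(k+2)\le\tau_k\le k2^{-k}$.

(iv) $(3-\sqrt2)/7\le\tau_2\le5/22$.

**Proof.** We start with (ii). The empty set gives $V_{k,d}(q)\le q$. A union bound gives $\operatorname{miss}_k(R)\ge1-2^k\operatorname{dens}(R)$, so $V_{k,d}(q)=q$ for $q\le1/(2^k+1)$. Including each point in $R$ independently with probability $\rho$ gives

$$V_{k,d}(q)\le q(1-\rho)^{2^k}+(1-q)\rho. \tag{1}$$

If $p>1/(2^k+1)$ and $\rho>0$ is small enough, the right side is below $p$ at both $q=0$ and $q=p$. It is linear in $q$ and independent of $d$, so $\tau_k(p)<p$.

For (i), the points of odd weight meet every edge. Hence $V_{1,d}(q)\le\min\{q,(1-q)/2\}$, with equality when $d=1$.

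For the upper bound in (iii), put $\rho=k2^{-k}$ in (1) and use $e^{-k}\le k2^{-k}$. For the lower bound, take $d=k+2$ and $q=1/2$. If $|R|>\frac12\log_2d$, the density term suffices. Otherwise, list the points of $R$ as the rows of a matrix. Its $d$ columns take at most $\sqrt d$ values, so a random pair of columns is equal with probability at least $(\sqrt d-1)/(d-1)$. Fixing two equal columns to different bits gives a $k$-dimensional subcube disjoint from $R$. Thus

$$\tfrac12\operatorname{miss}_k(R)\ge\frac1{4(\sqrt d+1)}\ge 2^{-d-2}\log_2d.$$

For the upper bound in (iv), let $R=\{z:u+\sum_iz_iw_i=0\}$ over a finite field $\mathbb F$. Here $u$ is uniform, the $w_i$ are uniform and nonzero, and all are independent. The expected density is $1/|\mathbb F|$. Given the $w_i$, a square with directions $i,j$ meets $R$ with probability $|\{0,w_i,w_j,w_i+w_j\}|/|\mathbb F|$. The expected value of $(\operatorname{dens},\operatorname{miss}_2)$ is therefore $(1/4,1/6)$ for $\mathbb F_4$ and $(1/5,3/10)$ for $\mathbb F_5$. Choosing these fields with probabilities $6/11$ and $5/11$ makes both expectations $5/22$.

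For the lower bound in (iv), put $\lambda=1-1/\sqrt2$. Let $X_1,\dots,X_4$ indicate membership in $R$ of the vertices of a square, in cyclic order, and let $N=\sum_iX_i$. Then

$$\mathbf 1[N=0]+\Big(1-\lambda-\frac{\lambda^2}2\Big)N-(1-2\lambda^2)\ \ge\ \frac12\sum_{i=1}^4(1-X_i)(X_{i-1}-\lambda)(X_{i+1}-\lambda). \tag{2}$$

Indeed, equality holds for $N=0$, for $N=1$, and for two opposite vertices. In the other cases the left side is at least $(1-\lambda)^2$ and the right side is at most $(1-\lambda)^2/2$.

Now average over all squares. For a vertex $z$, let $Y_i=\mathbf 1_R(z\oplus e_i)-\lambda$. The average of $Y_iY_j$ over $i\ne j$ is

$$\frac{(\sum_iY_i)^2-\sum_iY_i^2}{d(d-1)}\ge-\frac1{d-1}.$$

So (2) gives $\operatorname{miss}_2(R)+\alpha\operatorname{dens}(R)\ge1-2\lambda^2-2/(d-1)$, where $\alpha=4-4\lambda-2\lambda^2$. Taking $q=1/(1+\alpha)$ and letting $d$ grow yields $\tau_2\ge(1-2\lambda^2)/(1+\alpha)=(3-\sqrt2)/7$. □

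## 3. Discussion and related work

### 3.1. Hardness caused by missing information

The computational lower bounds of [19] concern proper learning at inverse-polynomial error. Boros, Ibaraki and Makino [5] showed that it is NP-complete to decide whether a list of partial examples is consistent with any Boolean function at all. That obstacle does not depend on the representation. However, it does not identify the attainable error, and it disappears with one hidden feature per example, where the problem is an instance of 2-SAT.

A positive observation resembles a positive bag in multiple-instance learning. Auer, Long and Srinivasan [3] related that problem, for rectangles and bags of growing size, to learning DNF. Independent erasures are studied in [7,17], and estimation under partly adversarial masking in [6]. The lower bounds in [6,17] are statistical. Ours are purely computational, since uniform convergence lets exhaustive search reach any error from polynomially many observations.

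### 3.2. Origins of the techniques

Placing encoded secrets in examples is an established way of separating learning models; see Decatur, Goldreich and Ron [8]. Decoding from excluded symbols is a case of the zero-error list decoding of Elias [9]. Over a binary alphabet it is list decoding from erasures [4,12]. We need decoding time polylogarithmic in the block length, but we can afford a random seed and a poor rate.

Our decoder combines linearization, as used by Arora and Ge [2], with the prefix-by-prefix pruning behind the hierarchical subspace-evasive sets of Guruswami and Xing [13]. Its analysis uses a simple case of the monotonicity of analytic rank under restriction [18].

Sets that meet *every* subcube of a given dimension are studied in [1,10]. The lower bound in Theorem 2.1(iii) adapts the corresponding argument of [1], and inequality (2) is a certificate in the style of flag algebras [21]. Section 6 uses the hybrid argument linking refutation to learning [16,24], together with potential-based boosting [15].

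## 4. Learnability results and tools

### 4.1. Repairing a hypothesis at random

A hypothesis conflicts with an observation only if it is wrong on the entire subcube. Flipping its value at one point of that subcube removes the conflict.

**Theorem 4.1 (General upper bound).** *Fix $k\ge1$, $p\in(0,1]$ and $\theta>\tau_k(p)$. Every $(k-1)$-tolerant class is learnable to error $\theta$ from the sources that hide $k$ or more features with probability at most $p$.*

**Proof.** Fix a rational $\varepsilon\in(0,1)$ with $5\varepsilon\le\theta-\tau_k(p)$, and let $d=\lceil k^2/\varepsilon\rceil$. Call a labelled observation *light* if it hides fewer than $k$ features, and *heavy* otherwise. Each of the three randomized stages below is run with failure probability at most $\delta/3$.

First, conditioning the source on a light observation gives a source to which tolerance applies. Run the tolerant learner on it, with error parameter $\varepsilon$, by rejection sampling. Use enough draws to succeed if light observations have probability at least $\varepsilon$, and take the zero hypothesis if the draws run out. In either case we obtain $h$ such that an observation is both light and in conflict with $h$ with probability at most $\varepsilon$.

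From now on, *trim* each heavy observation by keeping its first $k$ hidden features and setting the others to zero. Trimming can only create conflicts, so it suffices to bound the error on trimmed observations. Conflicts with these can be tested with $2^k$ evaluations. Let $q\le p$ be the probability of a heavy observation whose trimmed version conflicts with $h$.

Second, choose a map $\pi:[n]\to[d]$ and a point $u\in\{0,1\}^d$ uniformly at random. Define

$$\Lambda(x)=u\oplus\bigoplus_{i:x_i=1}e_{\pi(i)},\qquad h_{R,\Lambda}(x)=h(x)\oplus\mathbf 1_R(\Lambda(x)).$$

Fix $R$ and a labelled, trimmed observation $(Q,b)$.

- If $h$ does not conflict with it, fix $x\in Q$ with $h(x)=b$. Then $h_{R,\Lambda}$ conflicts only if $\Lambda(x)\in R$, which has probability $\operatorname{dens}(R)$.
- If it is heavy and $h$ conflicts with it, then $h_{R,\Lambda}$ conflicts only if $\Lambda(Q)\cap R=\emptyset$. The map $\pi$ is injective on the free coordinates of $Q$ except with probability at most $k^2/d\le\varepsilon$. Given injectivity, $\Lambda(Q)$ is a uniform $k$-dimensional subcube. So a conflict has probability at most $\operatorname{miss}_k(R)+\varepsilon$.

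The remaining labelled observations have total probability at most $\varepsilon$. For the set $R$ attaining $V_{k,d}(q)$, the expected error of $h_{R,\Lambda}$ is thus at most $\tau_k(p)+2\varepsilon$. By Markov's inequality, the error is at most $\tau_k(p)+3\varepsilon$ with probability at least $\varepsilon/4$. Draw $O(\varepsilon^{-1}\log(3/\delta))$ independent maps $\Lambda$, so that one of them has this property.

Third, estimate to within $\varepsilon$ the error of $h_{R,\Lambda}$ for every drawn $\Lambda$ and each of the constantly many sets $R$. The candidate with the least estimate has error at most $\tau_k(p)+5\varepsilon\le\theta$. □

The algorithm uses heavy observations only to choose among candidates built without them. Section 5 shows that nothing better is possible in general.

### 4.2. Decoding from excluded symbols

For integers $r\ge1$ and $\ell\ge3$, put

$$t=2^{r+1}\ell,\qquad D=\ell^2t,\qquad m=tD^r+r+1.$$

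Messages $s$ and positions $a$ both range over $\{0,1\}^\ell$, and seeds $G$ range over $\{0,1\}^{rmD}$.

**Theorem 4.2 (Exclusion code).** *There are symbols $\sigma_G(s,a)\in\{0,1\}^r$, a decoder, and a set of good seeds containing all but a $2^{-\ell}$ fraction of the seeds, with the following property. Given a good $G$, a symbol $y$, and any set $A$ of $m$ positions, the decoder lists fewer than $t$ messages, including every $s$ such that*

$$\sigma_G(s,a)\ne y\quad\text{for all }a\in A.$$

*Computing a symbol and decoding take time $m^{O(1)}$, with an absolute exponent.*

**Proof.** *The encoding.* The binary extension fields used below can be constructed in deterministic polynomial time [23]. Regard a string $w$ of length at most $\ell$, padded with zeros, as an element of $\mathbb F_{2^\ell}$. Let

$$\psi(w)=(1,w,\dots,w^{t-1})\in\mathbb F_2^{\ell t}.$$

By the Vandermonde determinant, any $t$ distinct strings of one length have images that are linearly independent over $\mathbb F_2$. Encode all the prefixes of a message by

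$$\Phi(s)=(\psi(s_{\le1}),\dots,\psi(s_{\le\ell}))\in\mathbb F_2^D.$$

Let $B_j\subseteq\mathbb F_2^D$ be the coordinate subspace of the $j$-th block. The first entry of $\psi$ is constant, so there is a fixed vector $e$ with $\langle e,\Phi(s)\rangle=1$ for every $s$.

A seed describes polynomials $G_1,\dots,G_r$ of degree less than $m$ over $\mathbb F_{2^D}$. Regard positions as distinct elements of this field, and values as vectors in $\mathbb F_2^D$. Define

$$\sigma_G(s,a)=\big(\langle G_i(a),\Phi(s)\rangle\big)_{i=1}^r,\qquad v(a,y)=\big(G_i(a)+(1+y_i)e\big)_{i=1}^r.$$

Associate with $s$ the $r$-linear form $X_s(v_1,\dots,v_r)=\prod_i\langle v_i,\Phi(s)\rangle$. Then $X_s(v(a,y))=\prod_i(\sigma_G(s,a)_i+1+y_i)$, so

$$X_s(v(a,y))=0\iff\sigma_G(s,a)\ne y. \tag{3}$$

*Good seeds.* The $r$-linear forms on $\mathbb F_2^D$ make up a space of dimension $D^r$. Call a $t$-tuple of forms *restrictive* if they all vanish at a uniform point $(v_1,\dots,v_r)$ with probability at most $2^{-2\ell}$. Call $G$ *good* if there are no restrictive tuple, symbol $y$, and set $A$ of $m$ positions such that the whole tuple vanishes at $v(a,y)$ for all $a\in A$.

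For fixed $y$ and $A$ and a uniform seed, the points $v(a,y)$, $a\in A$, are independent and uniform, by polynomial interpolation. So the probability that $G$ is not good is at most

$$2^{tD^r}\cdot2^r\cdot2^{\ell m}\cdot2^{-2\ell m}=2^{m-1-\ell m}\le2^{-\ell}.$$

*Few prefixes survive.* Fix a good $G$, a symbol $y$ and a set $A$. Let $W$ be the space of forms that vanish at $v(a,y)$ for all $a\in A$. Let $W_j$ be the space of their restrictions to $B_j^r$. For $w\in\{0,1\}^j$, let $Y_w$ be the form $\prod_i\langle v_i,\psi(w)\rangle$ on $B_j^r$, and put

$$L_j=\{w\in\{0,1\}^j:Y_w\in W_j\}.$$

The restriction of $X_s$ to $B_j^r$ is $Y_{s_{\le j}}$. By (3), every message that we must list has $s_{\le j}\in L_j$ for all $j$.

We claim that $|L_j|<t$. Suppose that $w_1,\dots,w_t\in L_j$ are distinct, and choose $Z_1,\dots,Z_t\in W$ that restrict to $Y_{w_1},\dots,Y_{w_t}$. With all arguments but one fixed, $(Z_1,\dots,Z_t)$ is a linear map of the remaining argument, and it vanishes with probability $2^{-\mathrm{rank}}$. Restricting that argument to $B_j$ cannot raise the rank, and so cannot lower this probability. Restricting the $r$ arguments in turn gives

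$$\Pr_{v\in(\mathbb F_2^D)^r}[Z_1(v)=\dots=Z_t(v)=0]\le\Pr_{v\in B_j^r}[Y_{w_1}(v)=\dots=Y_{w_t}(v)=0].$$

The vectors $\psi(w_1),\dots,\psi(w_t)$ are linearly independent, so the $rt$ inner products on the right are independent uniform bits. The right side therefore equals $(1-2^{-r})^t\le2^{-2\ell}$. Thus $(Z_1,\dots,Z_t)$ is a restrictive tuple in $W$, contradicting the goodness of $G$.

*The decoder.* Compute the spaces $W_j$ by Gaussian elimination. Start from the empty string. At step $j$, extend each retained string by one bit in both ways, and retain the extensions that lie in $L_j$. Fewer than $t$ strings are retained at each step, and all the linear algebra is in dimension at most $D^r\le m$. □

### 4.3. A class that tolerates fewer than $k$ hidden features

Fix $k$. For $d\ge k$ and $\ell\ge3$, use the code with $r=2d$. The cube $\{0,1\}^d$ has $3^d\le2^r$ subcubes. By enumerating those of dimension $k-1$ cyclically, fix a surjection $y\mapsto H_y$ from symbols onto them. We call $H_y$ a *hole*.

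Let $U(s,a)$ be the output on $a$ of the circuit described by $s$, or zero if $s$ describes no circuit. After padding, any circuit is $U(s,\cdot)$ for an $\ell$ polynomial in its size and number of inputs.

An *address* is a pair $(G,a)$. Let $\operatorname{rep}(G,a)$ be its bit string with every bit repeated $k$ times. The features consist of a string $w$ of this length and a point $z\in\{0,1\}^d$. Thus $n=k(rmD+\ell)+d$, and $2^r\le m\le n$. The parameters $d$ and $\ell$ are part of the description of the learning task.

**Definition 4.1 (The class $\mathcal C_k$).** For every $d\ge k$ and $\ell\ge3$, the class $\mathcal C_k$ contains the following concepts.

(i) *Coded concepts.* For a good seed $G$ and a message $s$, let $c_{G,s}(w,z)=1$ exactly when, for some $a$,
$$w=\operatorname{rep}(G,a),\qquad U(s,a)=1,\qquad z\notin H_{\sigma_G(s,a)}.$$

(ii) *Table concepts.* A table lists fewer than $2^rm$ addresses and a hole for each. Its concept is $1$ exactly when $w$ encodes a listed address and $z$ lies outside the hole of that address.

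All these concepts have circuits of size $n^{O(1)}$. The idea is that a positive observation that could fit inside a hole rules that hole out. A positive observation of dimension $k$ fits inside no hole, and need not reveal anything about it.

**Theorem 4.3 (Tolerance of $\mathcal C_k$).** *The class $\mathcal C_k$ is $(k-1)$-tolerant, by a learner whose hypotheses lie in $\mathcal C_k$. In particular, it is properly PAC learnable.*

**Proof.** By uniform convergence, it suffices to find in polynomial time a concept that conflicts with no observation in a given sample. Each observation shows at least one copy of every address bit, so it is compatible with at most one address. Each positive observation is compatible with exactly one. Let $T$ be the set of addresses of the positive observations.

Suppose that $|T|<2^rm$. We build a table on $T$. An observation that is compatible with no address in $T$ is negative, and every such table is zero on it. For an observation compatible with an address in $T$, a conflict depends only on the hole chosen for that address. The target's own hole avoids all conflicts there, since the table then equals the target on these observations. So trying all $2^r$ symbols separately for each address finds a suitable table.

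Suppose that $|T|\ge2^rm$. Then the target is a coded concept $c_{G,s}$, and $G$ can be read from any address in $T$. For each $(G,a)\in T$, take one positive observation with that address, and let $P_a\subseteq\{0,1\}^d$ be its $z$-part. Since $\dim P_a\le k-1$, there is a symbol $y_a$ with $P_a\subseteq H_{y_a}$. The underlying example has its $z$-part in $P_a\setminus H_{\sigma_G(s,a)}$. Hence $\sigma_G(s,a)\ne y_a$.

Some symbol occurs as $y_a$ for at least $m$ positions. Theorem 4.2 then gives a list containing $s$. Test $c_{G,s'}$ against the sample for each listed $s'$, using at most $2^{k-1}$ evaluations per observation, and return one that has no conflict. □

## 5. Negative learnability results

We use Schapire's boosting theorem [22]: if, for some constant $\gamma>0$, a class can be learned from complete examples to error $1/2-\gamma$, in polynomial time and under every distribution, then it is PAC learnable.

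**Theorem 5.1 (Matching lower bound).** *Fix $k\ge1$, $p\in(0,1]$ and $0\le\theta<\tau_k(p)$. Consider the sources that never hide the target, hide exactly $k$ features with probability at most $p$, and otherwise hide nothing. If $\mathcal C_k$ is learnable to error $\theta$ from these sources, then polynomial-size circuits are PAC learnable.*

**Proof.** Let $\mathcal L$ be the assumed learner. Since $V_{k,d}$ is continuous, we can fix $d\ge k$, a dyadic rational $q\le p$, and a rational $\gamma\in(0,1)$ such that

$$q\operatorname{miss}_k(R)+(1-q)\operatorname{dens}(R)\ge\theta+\gamma\quad\text{for all }R\subseteq\{0,1\}^d. \tag{4}$$

These are constants, so $n$ is polynomial in $\ell$.

We are given complete examples of an unknown circuit $f=U(s,\cdot)$ under a distribution $\mu$. If $|\Pr_\mu[f=1]-1/2|>\gamma/4$, then a constant function has error at most $1/2-\gamma/4$. Assume for now that this is not the case. Let $\mu_b$ be $\mu$ conditioned on $f=b$. Each label has probability at least $1/4$, so we can sample $\mu_0$ and $\mu_1$ by rejection.

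Choose $G$ uniformly, and run $\mathcal L$ on observations generated as follows.

- With probability $q$, draw $a\sim\mu_1$ and a uniform $k$-dimensional subcube $P\subseteq\{0,1\}^d$. Output $(\{\operatorname{rep}(G,a)\}\times P,\ 1)$.
- With probability $1-q$, draw $a\sim\mu_0$ and a uniform $z\in\{0,1\}^d$. Output the complete example $((\operatorname{rep}(G,a),z),\ 0)$.

This requires no knowledge of $s$. Nevertheless, when $G$ is good, these observations come from a permitted source for $c_{G,s}\in\mathcal C_k$. In the first case, $P$ has larger dimension than the hole, so we may take the first point of $P\setminus H_{\sigma_G(s,a)}$ as the $z$-part of the underlying example. In the second case, $U(s,a)=0$, so the label is correct.

Suppose that $\mathcal L$ returns $h$ of error at most $\theta$. Let $R_a=\{z:h(\operatorname{rep}(G,a),z)=1\}$. The error bound reads

$$q\,\mathbb E_{\mu_1}\operatorname{miss}_k(R_a)+(1-q)\,\mathbb E_{\mu_0}\operatorname{dens}(R_a)\le\theta.$$

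Apply (4) to $R_a$, average over $a\sim\mu_1$, and subtract the last inequality. This gives

$$(1-q)\big(\mathbb E_{\mu_1}\operatorname{dens}(R_a)-\mathbb E_{\mu_0}\operatorname{dens}(R_a)\big)\ge\gamma.$$

Hence, for some $z$, the circuit $g_z(a)=h(\operatorname{rep}(G,a),z)$ satisfies

$$\Pr_{\mu_1}[g_z=1]-\Pr_{\mu_0}[g_z=1]\ge\gamma.$$

As a predictor of $f$, it has error at most $1/2-\gamma/2$ under $(\mu_0+\mu_1)/2$. This mixture is within total variation distance $\gamma/4$ of $\mu$. So $g_z$ has error at most $1/2-\gamma/4$ under $\mu$.

The weak learner runs this simulation with a polynomial time limit. It then estimates to within $\gamma/16$ the errors of the two constant functions and, if $h$ was obtained, of the $2^d$ circuits $g_z$. It returns the best candidate.

There are four ways to fail: a seed that is not good, too many rejections, failure of $\mathcal L$, and inaccurate estimates. Only the last matters in the unbalanced case, and each can be given probability at most $1/8$. So with probability at least $1/2$ the output has error at most $1/2-\gamma/8$. Repetition and validation give error at most $1/2-\gamma/16$ with any desired confidence, and Schapire's theorem applies. □

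The target is always visible in these sources, so the lower bound also holds for accuracy in the sense of [19].

**Corollary 5.2 (Exact thresholds, hierarchy, and failure of boosting).** *Suppose that polynomial-size circuits are not PAC learnable.*

(i) *The infimum of the errors to which $\mathcal C_k$ is learnable from all sources is exactly $\tau_k$. No $(k-1)$-tolerant class has a larger infimum. For PAC learnable classes this extremal value is $1/3$.*

(ii) *For every $k\ge1$, some class is $(k-1)$-tolerant but not $k$-tolerant.*

(iii) *For every $\theta>0$, some class is learnable to error $\theta$ from all sources, but is not learnable to some smaller positive constant error.*

**Proof.** Parts (i) and (ii) follow from Theorems 4.1, 4.3 and 5.1 with $p=1$, since $\tau_1=1/3$ and $\tau_k>0$. For (iii), take $\mathcal C_k$ with $k2^{-k}<\theta$. □

## 6. Sensor-restricted learnability

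### 6.1. How much regularity is enough?

For $k=1$, the proof of Theorem 5.1 may take $d=1$, by the proof of Theorem 2.1(i). The masking process is then fixed, deterministic and known to the learner: *hide $z$ exactly when the target is $1$*. In the classification of [19, Section 3.2], this is a univariate pattern that is missing at random. Masking completely at random behaves differently.

**Proposition 6.1 (Masking independent of the example).** *Every PAC learnable class is consistently learnable from the sources in which the set of hidden attributes is independent of the example.*

**Proof.** Let $\varepsilon$ be the desired error. Estimate to within $\varepsilon/4$ the probability that nothing is hidden. If the estimate is at most $3\varepsilon/4$, return the parity of all the features, which can conflict only with complete observations.

Otherwise, complete observations have probability at least $\varepsilon/2$, and they are distributed as the underlying examples. Run the PAC learner on them. Its hypothesis can conflict with an observation only if it misclassifies the underlying example. □

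### 6.2. The hardness assumption is necessary

In this subsection, labels and concepts take values in $\{-1,1\}$.

**Lemma 6.2 (Finding a correlated circuit).** *Suppose that polynomial-size circuits are PAC learnable. Let $P$ be an explicitly listed distribution on $\{0,1\}^n\times\{-1,1\}$, and suppose that $\mathbb E_P[b\,c(x)]\ge\gamma>0$ for some circuit $c$ of size at most $S$. In randomized time polynomial in the input length, $S$ and $1/\gamma$, one can find $g:\{0,1\}^n\to\{-1,0,1\}$ with $\mathbb E_P[b\,g(x)]\ge\gamma^2/66$. The circuit size of $g$ is polynomial in $n$, $S$ and $1/\gamma$ alone.*

**Proof.** Let $N=\lceil32/\gamma^2\rceil$. Define $P_i$ by drawing $N$ independent pairs from $P$ and replacing the labels of all but the first $i$ by independent uniform signs. The indicator of $\sum_jb_jc(x_j)\ge\gamma N/2$ has a circuit of size polynomial in $n$, $S$ and $N$. By Hoeffding's inequality it is $1$ under $P_N$ and $0$ under $P_0$, each except with probability at most $e^{-4}$.

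Learn this indicator to error $1/10$ under $(P_0+P_N)/2$, with confidence $1/2$. On success, the resulting $\{0,1\}$-valued circuit $T$ satisfies $\mathbb E_{P_N}T-\mathbb E_{P_0}T\ge1/2$.

Choose $i\in[N]$ uniformly, and fix all pairs but the $i$-th at random according to $P_i$. Let

$$g(x)=T(\dots,(x,1),\dots)-T(\dots,(x,-1),\dots).$$

The value of $T$ at the label $b$, minus its average over both labels, is $b\,g(x)/2$. By telescoping, the mean of $\mathbb E_P[b\,g(x)]$ over our choices is $\frac2N(\mathbb E_{P_N}T-\mathbb E_{P_0}T)\ge1/N$. The correlation never exceeds $1$, so with probability at least $1/(2N)$ it is at least $1/(2N)\ge\gamma^2/66$. We can compute it exactly, and we repeat the procedure until it is this large. □

**Theorem 6.3 (One hidden feature, if circuits are learnable).** *If the class of polynomial-size circuits is PAC learnable, then it is $1$-tolerant.*

**Proof.** Fix a sample, and let $\mathbb E$ denote the average over its observations. Given $\varepsilon\in(0,1)$, we find a hypothesis of empirical error at most $\varepsilon$ whose size is polynomial in $n$, $S$ and $1/\varepsilon$, independently of the sample size. Uniform convergence then completes the proof.

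Write an observation as $o=(\{x,x'\},b)$, with $x=x'$ if it is complete. Let $\kappa_o=1$ if it is complete and $\kappa_o=0$ otherwise. For a real-valued $F$, define

$$F[o]=b\,\frac{F(x)+F(x')}2,\qquad\rho_o=(\kappa_o-F[o])_+,\qquad L(F)=\mathbb E\rho_o^2.$$

The target $c$ satisfies $c[o]\ge\kappa_o$ for every $o$.

*Reducing $L$.* Put $\alpha=\varepsilon^2/4$, and let $\beta$ be the largest power of $1/2$ not exceeding $\alpha^3/2112$. Start from $F=0$. We keep the values of $F$ in $[-1,1]$, so that $0\le\rho_o\le2$. While $L(F)>\alpha$, we have

$$\mathbb E\big[\rho_o(c[o]-F[o])\big]\ge L(F)>\alpha.$$

If $\mathbb E[-\rho_oF[o]]\ge\alpha/2$, take $g=-F$. Otherwise $\mathbb E[\rho_oc[o]]\ge\alpha/2$, and so $\alpha/2\le\mathbb E\rho_o\le2$. Define $P$ by choosing $o$ with probability proportional to $\rho_o$ and returning a uniform point of its subcube, with its label. Then $\mathbb E_P[b\,c(x)]\ge\alpha/4$, and we take $g$ from Lemma 6.2. In both cases, $|g|\le1$ and $\mathbb E[\rho_og[o]]\ge\beta$.

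The inequality $(u-v)_+^2\le(u_+-v)^2$ gives $L(F+\beta g)\le L(F)-\beta^2$. Replace $F$ by $F+\beta g$ clipped to $[-1,1]$. Clipping increases no $\rho_o$. This is immediate for complete observations. For the others it holds because clipping is odd, nondecreasing and $1$-Lipschitz.

Since $L(0)\le1$, we reach $L(F)\le\alpha$ within $\beta^{-2}$ rounds. Carrying out the updates in order computes $F$ by a circuit of the required size. Its values are multiples of $2^{-B}$, for some $B$ polynomial in $1/\varepsilon$.

*Rounding.* Let $\chi(x)=(-1)^{\sum_ix_i}$. For $\xi$ uniform in $(-1,1)$, put

$$h_\xi(x)=\operatorname{sign}\big(F(x)+\xi\chi(x)\big).$$

A complete observation is in conflict with probability $(1-bF(x))/2=\rho_o/2$. For an incomplete one, $\chi(x')=-\chi(x)$, so a conflict requires

$$bF(x')\le\xi\,b\chi(x)\le-bF(x).$$

This has probability $\rho_o$. The expected empirical error is therefore at most $\mathbb E\rho_o\le\sqrt\alpha=\varepsilon/2$, and at least half of the choices of $\xi$ give error at most $\varepsilon$. Drawing $\xi$ from the odd multiples of $2^{-B-1}$ in $(-1,1)$ gives the same distribution of hypotheses. We draw until the empirical error is at most $\varepsilon$. □

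**Corollary 6.4 (Characterization of the assumption).** *The following are equivalent.*

(i) *Polynomial-size circuits are not PAC learnable.*

(ii) *Some PAC learnable class of circuits is not $1$-tolerant.*

(iii) *Some PAC learnable class of circuits is not learnable from all sources to any constant error below $1/3$.*

**Proof.** If (i) holds, then $\mathcal C_1$ witnesses (ii) and (iii). If (i) fails, then every class of circuits is $1$-tolerant by Theorem 6.3. By Theorem 4.1 with $k=2$, every such class is then learnable from all sources to error $1/4$, since $\tau_2\le5/22<1/4$. □

## 7. Outlook and future directions

Assuming that circuits are hard to learn, the worst-case cost of hiding $k$ or more features from a $(k-1)$-tolerant class is the combinatorial quantity $\tau_k(p)$. We have not evaluated this quantity in all cases. Is $\tau_2=5/22$? Where between $\log k$ and $k$ does the growth of $2^k\tau_k$ lie?

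Our hard classes rely on algebraic decoding. It would be interesting to know whether the constant $1/3$ can be lowered for classes that are learnable from statistical queries. Finally, we proved the hardness assumption necessary only for $k=1$. For $k\ge2$, the results of [5] leave open the possibility that the exact threshold follows from $\mathrm{RP}\ne\mathrm{NP}$ alone.
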